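\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newcommand{\R}{{\mathbb R}}
\newcommand{\Sn}{S_{n-1}}
\newcommand{\Cn}{\mathcal{C}(\R^n)}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{{\overrightarrow\partial}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\rm T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Lifted Subgradients and the Recursive Formula\\
       for the Directed Subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Baier, Farkhi and Roshchina
that expresses the directed subdifferential of a difference of convex
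functions recursively through directional derivatives. Subgradients are
lifted from dimension $n-1$ to dimension $n$ by an explicit affine map, and
one use of subadditivity then identifies both components of the directed
subdifferential. The proof needs no separation theorem, subdifferential
calculus or formula for the derivative of a support function, and it does
not presuppose that subgradients exist.
\end{abstract}

\noindent{\bf Key Words:} directed subdifferential, delta-convex (DC)
functions, quasidifferentiable functions, sublinear functions

\noindent{\bf MSC:} 49J52, 26B25, 90C26

\section{Introduction}\label{SecIntro}

Baier and Farkhi \cite{BF2010} defined the directed subdifferential of a
delta-convex (DC) function $f=g-h$ by embedding the convex subdifferentials
$\partial g(x)$ and $\partial h(x)$ in the space of directed sets
\cite{BF2001} and subtracting them there. The definition was carried over to
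quasidifferentiable (QD) functions in \cite{BFR2012}. The main theorem of
Baier, Farkhi and Roshchina \cite[Theorem~4.1]{BFR2014} says that $g$ and
$h$ need not be known: the result can be computed from $f'(x;\cdot)$ by a
recursion in the dimension. The recursion then serves as a definition for a
larger class of functions. Calculus rules for this class were developed in
\cite{BFR2016}, and Khan \cite{Khan} showed that its locally Lipschitz
members are the lexicographically smooth functions of Nesterov \cite{Nes}.

The proof in \cite{BFR2014} differentiates the directional derivative a
second time and compares support functions. It takes three results of convex
analysis as given:
\begin{itemize}
\item[(a)] the max formula, by which $\partial g(x)$ is nonempty and has the
support function $g'(x;\cdot)$;
\item[(b)] the directional derivative of a support function is the support
function of the corresponding face;
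\item[(c)] a convex compact set is determined by its support function.
\end{itemize}
One can trade (b) and (c) for the chain rule and the formula for the
subdifferential of a support function
\cite[Theorem~23.9 and Corollary~23.5.3]{Roc}, but this only moves the work
to other consequences of the separation theorem.

The proof given here uses none of these results. It compares subgradients
directly, by means of the following observation: a sublinear function which
vanishes at a unit vector $l$ and is nonnegative on the hyperplane
$l+l^\perp$ is nonnegative everywhere. This makes (b) and (c) unnecessary,
and (a) comes out of the same step. Apart from definitions and the
monotonicity of difference quotients, the whole argument consists of
Lemma~\ref{lem:lift}, Proposition~\ref{prop:convex} and a subtraction.

The convex identities involved are classical, and our contribution is the
short route to the theorem. Lemma~\ref{lem:lift} is a close relative of the
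formula for the subdifferential of a perspective function, which is derived
by conjugate duality in \cite[Proposition~2.3(v)]{Com} (see Remark~2.4 there
for earlier sources). The idea of producing subgradients by a finite
induction, without separation, is also known; see Borwein \cite{Bor},
\cite[Sect.~3.1]{BL} and \cite[Sect.~1.7]{Sch}. Those inductions use the
inequality $p'(l;\cdot)\le p$ for sublinear $p$, and our
estimate~\eqref{eq:key} is a form of it in which no limit is taken. The
passage from convex to DC and QD functions follows \cite{BFR2014}.

Sections~\ref{SecSets} and~\ref{SecKnown} collect the definitions. The
theorem and its QD version are proved in Section~\ref{SecMain}. For
completeness, Section~\ref{SecExt} verifies that the recursive definition
applies to QD functions and to Lipschitz definable functions.

\section{Directed Sets -- Notation and Definitions}\label{SecSets}

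Let $\Sn$ be the Euclidean unit sphere in $\R^n$, and let $\Cn$ be the family
of nonempty convex compact subsets of $\R^n$. The support function and the
supporting faces of $C\in\Cn$ are
\[
  \delta^*(l,C):=\max_{c\in C}\ip{c}{l},\qquad
  Y(l,C):=\{c\in C\mid \ip{c}{l}=\delta^*(l,C)\}.
\]
For each $l\in\Sn$ fix a linear map $\Pi_l:\R^n\to\R^{n-1}$ which sends $l$
to $0$ and is isometric on $l^\perp$; the maps $\Pi_{n-1,l}$ of
\cite{BFR2014} are of this kind. Then $\Pi_l\transp$ is an isometry of
$\R^{n-1}$ onto $l^\perp$, and $\Pi_l\Pi_l\transp$ is the identity. We start
all recursions at $\R^0=\{0\}$, so that $n=1$ needs no separate treatment.

\begin{definition}[\cite{BF2001}]
Put $\D(\R^0):=\{0\}$. For $n\ge1$, the space $\D(\R^n)$ of \emph{directed
sets} consists of all families $(\overrightarrow{A}(l),a(l))_{l\in\Sn}$ with
$\overrightarrow{A}:\Sn\to\D(\R^{n-1})$ bounded and $a:\Sn\to\R$ continuous.
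Linear operations act componentwise, and the norm of such a family is
$\sup_{l}\max\{\|\overrightarrow{A}(l)\|,|a(l)|\}$. The \emph{embedding}
$J_n:\Cn\to\D(\R^n)$ is given by $J_0(\{0\}):=0$ and
\begin{equation}\label{eq:J}
  J_n(C):=\bigl(J_{n-1}(\Pi_l Y(l,C)),\ \delta^*(l,C)\bigr)_{l\in\Sn}.
\end{equation}
\end{definition}

The family \eqref{eq:J} is a directed set, because support functions are
Lipschitz and, inductively, $\|J_n(C)\|\le\max_{c\in C}\|c\|$. For $n=1$ the
first component is zero and may be dropped, which leaves the directed
intervals $(a(l))_{l=\pm1}$ of \cite{BF2001}.

\section{The Directed Subdifferential from a Given Decomposition}
\label{SecKnown}

We write
\[
  f'(x;v):=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}
\]
for the directional derivative. The subdifferential of a convex function
$g:\R^n\to\R$ is
\[
  \partial g(x):=\{c\in\R^n\mid g(x+v)-g(x)\ge\ip{c}{v}
                   \ \text{ for all } v\in\R^n\}.
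\]
The quotient $(g(x+tv)-g(x))/t$ is nondecreasing in $t\in\R\setminus\{0\}$.
So $g'(x;v)$ exists, is finite, and equals the infimum of the quotient over
$t>0$. Consequently,
\begin{equation}\label{eq:subgrad}
  c\in\partial g(x)\quad\Longleftrightarrow\quad
  \ip{c}{v}\le g'(x;v)\ \text{ for all } v\in\R^n .
\end{equation}
Thus $\partial g(x)$ is closed and convex, and it is bounded, as one sees by
taking for $v$ the coordinate vectors and their negatives. That it is
nonempty will be part of Proposition~\ref{prop:convex}. The function
$g'(x;\cdot)$ is positively homogeneous and, as a pointwise limit of convex
functions, convex. Hence it is \emph{sublinear}, i.e.\ positively homogeneous
and subadditive.

\begin{definition}[\cite{BF2010}]
A function $f:\R^n\to\R$ is \emph{DC} if $f=g-h$ with convex
$g,h:\R^n\to\R$. Its \emph{directed subdifferential} at $x$ is
\[
  \dd_{DC}f(x):=J_n(\partial g(x))-J_n(\partial h(x)).
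\]
\end{definition}

\begin{definition}[\cite{BFR2012}]
A function $f:\R^n\to\R$ is \emph{QD} at $x$ if $f'(x;\cdot)$ exists and
equals $\delta^*(\cdot,A)-\delta^*(\cdot,B)$ for some $A,B\in\Cn$. In this
case
\[
  \dd_{QD}f(x):=J_n(A)-J_n(B).
\]
\end{definition}

We do not assume that these differences are independent of the pairs $(g,h)$
and $(A,B)$. This will follow from the proofs below.

\section{The Directed Subdifferential from the Directional Derivative}
\label{SecMain}

Let $n\ge1$ and fix $x\in\R^n$. Whenever $f'(x;\cdot)$ exists and $l\in\Sn$,
we consider, as in \cite{BFR2014}, its restriction to the hyperplane
$l+l^\perp$:
\[
  f_l(y):=f'(x;\,l+\Pi_l\transp y)\qquad(y\in\R^{n-1}).
\]

\subsection{Convex Functions}

Let $g:\R^n\to\R$ be convex and $l\in\Sn$. Then $g_l$ is convex as well.
Define the \emph{lift} of $s\in\R^{n-1}$ by
\[
  \hat s:=\Pi_l\transp s+g'(x;l)\,l .
\]
We have $\Pi_l\hat s=s$, and the lifts are exactly the vectors $c\in\R^n$
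with $\ip{c}{l}=g'(x;l)$.

\begin{lemma}\label{lem:lift}
For every $s\in\R^{n-1}$,
\[
  s\in\partial g_l(0)\quad\Longleftrightarrow\quad\hat s\in\partial g(x).
\]
\end{lemma}

\begin{proof}
The function $q(v):=g'(x;v)-\ip{\hat s}{v}$ is sublinear, $q(l)=0$, and
\[
  q(l+\Pi_l\transp y)=g_l(y)-g_l(0)-\ip{s}{y}\qquad(y\in\R^{n-1}).
\]
So the left-hand condition says that $q\ge0$ on $l+l^\perp$, while by
\eqref{eq:subgrad} the right-hand one says that $q\ge0$ on all of $\R^n$.
Assume the former and let $v\in\R^n$. For large $t>0$ we have
$\ip{v+tl}{l}>0$, so $v+tl$ is a positive multiple of a point of
$l+l^\perp$. Therefore
\begin{equation}\label{eq:key}
  0\le q(v+tl)\le q(v)+t\,q(l)=q(v).
\end{equation}
The converse implication is trivial.
\end{proof}

Both components of $J_n(\partial g(x))$ can be read off from the lemma.

\begin{prop}\label{prop:convex}
Let $g:\R^n\to\R$ be convex. Then $\partial g(x)\ne\emptyset$, and for every
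$l\in\Sn$
\begin{equation}\label{eq:convex}
  \delta^*(l,\partial g(x))=g'(x;l),\qquad
  \Pi_lY(l,\partial g(x))=\partial g_l(0).
\end{equation}
\end{prop}

\begin{proof}
The set $\partial g_l(0)$ is nonempty by induction on $n$ (for $n=1$ it is
$\R^0$). Lifting one of its points gives $c\in\partial g(x)$ with
$\ip{c}{l}=g'(x;l)$, and by \eqref{eq:subgrad} no subgradient gives a larger
value. This proves nonemptiness and the first equality. It follows that
$Y(l,\partial g(x))$ consists of those lifts which lie in $\partial g(x)$.
By Lemma~\ref{lem:lift} it equals $\{\hat s\mid s\in\partial g_l(0)\}$, and
applying $\Pi_l$ gives the second equality.
\end{proof}

\begin{exam}
Take $g(v)=\max\{|v_1|,|v_2|\}$ and $x=0$, as in
\cite[Example~4.1]{BFR2014}, with $l=(1,1)/\sqrt2$ and
$\Pi_l\transp y=(y,-y)/\sqrt2$. Then $g_l(y)=(1+|y|)/\sqrt2$, so
$\partial g_l(0)=[-1/\sqrt2,1/\sqrt2]$. The lifts
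$\hat s=(\frac12+\frac{s}{\sqrt2},\frac12-\frac{s}{\sqrt2})$ of these points
form the segment from $(0,1)$ to $(1,0)$. This is the face in direction $l$
of the square $\partial g(0)=\{c\mid |c_1|+|c_2|\le1\}$.
\end{exam}

\subsection{Delta-Convex and Quasidifferentiable Functions}

We can now prove \cite[Theorem~4.1 and Corollary~4.1]{BFR2014}. For $n=1$
the right-hand sides of \eqref{eq:DC} and \eqref{eq:QD} are the directed
interval $(f'(x;l))_{l=\pm1}$.

\begin{theorem}\label{thm:main}
Let $f=g-h$ with convex $g,h:\R^n\to\R$, and let $x\in\R^n$. Then each
$f_l=g_l-h_l$ is DC, and
\begin{equation}\label{eq:DC}
  \dd_{DC}f(x)=\bigl(\dd_{DC}f_l(0),\ f'(x;l)\bigr)_{l\in\Sn}.
\end{equation}
In particular, $\dd_{DC}f(x)$ does not depend on the choice of $g$ and $h$.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:convex} into \eqref{eq:J} gives
\[
  J_n(\partial g(x))
  =\bigl(J_{n-1}(\partial g_l(0)),\ g'(x;l)\bigr)_{l\in\Sn}.
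\]
Subtract the same identity for $h$. Since
$f'(x;\cdot)=g'(x;\cdot)-h'(x;\cdot)$, we have $f_l=g_l-h_l$, and the result
is \eqref{eq:DC}. The last assertion follows from \eqref{eq:DC} by induction
on $n$.
\end{proof}

For QD functions the data are sets rather than convex functions, so we also
have to write these sets as subdifferentials. This is the one place where a
point is separated from a set, and we include the usual argument.

\begin{corollary}\label{cor:QD}
Let $f:\R^n\to\R$ be QD at $x$, with
$f'(x;\cdot)=\delta^*(\cdot,A)-\delta^*(\cdot,B)$. Then $\dd_{QD}f(x)$ does
not depend on the choice of $A$ and $B$, each $f_l$ is QD at $0$, and
\begin{equation}\label{eq:QD}
  \dd_{QD}f(x)=\bigl(\dd_{QD}f_l(0),\ f'(x;l)\bigr)_{l\in\Sn}.
\end{equation}
\end{corollary}

\begin{proof}
Every $C\in\Cn$ is the subdifferential of $\delta^*(\cdot,C)$ at $0$. Indeed,
the points of $C$ are subgradients by definition. If $c\notin C$, let $a$ be
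a point of $C$ nearest to $c$ and put $v:=c-a$. For $z\in C$ the function
$\|v-t(z-a)\|^2$ of $t\in[0,1]$ is smallest at $t=0$, so $\ip{z-a}{v}\le0$.
Hence $\delta^*(v,C)=\ip{a}{v}<\ip{c}{v}$, and $c$ is not a subgradient.

Thus $\dd_{QD}f(x)=\dd_{DC}\varphi(0)$ for the DC function
$\varphi:=f'(x;\cdot)$. Positive homogeneity gives
$\varphi'(0;\cdot)=f'(x;\cdot)$, so Theorem~\ref{thm:main}, applied to
$\varphi$ at $0$, yields
\[
  \dd_{QD}f(x)=\bigl(\dd_{DC}f_l(0),\ f'(x;l)\bigr)_{l\in\Sn},
\]
which does not depend on $A$ and $B$. Finally, by the first equality in
\eqref{eq:convex}, a DC function is QD at every point, with the
subdifferentials of its two convex parts as the pair of sets. In particular,
$f_l$ is QD at $0$ and $\dd_{QD}f_l(0)=\dd_{DC}f_l(0)$.
\end{proof}

\section{Extension to Directed Subdifferentiable Functions}\label{SecExt}

In \cite{BFR2014} the recursion \eqref{eq:DC} is turned into a definition.
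The two statements of this section are also from that paper, and the proofs
follow its outline.

\begin{definition}
Let $M\ge0$. Every function $f:\R^0\to\R$ is $M$-directed subdifferentiable,
with $\dd f(0):=0$. For $n\ge1$, a function $f:\R^n\to\R$ is
\emph{$M$-directed subdifferentiable} at $x$ if $f'(x;\cdot)$ exists and is
continuous and if, for each $l\in\Sn$, we have $|f'(x;l)|\le M$ and $f_l$ is
$M$-directed subdifferentiable at $0$. In this case
\[
  \dd f(x):=\bigl(\dd f_l(0),\ f'(x;l)\bigr)_{l\in\Sn}.
\]
\end{definition}

By induction, $\dd f(x)$ is a directed set of norm at most $M$.

\begin{corollary}
If $f$ is QD at $x$ and $M\ge\|\dd_{QD}f(x)\|$, then $f$ is $M$-directed
subdifferentiable at $x$ and $\dd f(x)=\dd_{QD}f(x)$.
\end{corollary}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. As a difference of
support functions, $f'(x;\cdot)$ is continuous. By \eqref{eq:QD}, both
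$|f'(x;l)|$ and $\|\dd_{QD}f_l(0)\|$ are at most $M$. So each $f_l$ is
$M$-directed subdifferentiable at $0$ with $\dd f_l(0)=\dd_{QD}f_l(0)$, and
\eqref{eq:QD} gives the claim.
\end{proof}

We need three basic properties of an o-minimal structure on the real field
\cite[Chap.~1]{Coste}. Semialgebraic sets are definable. A set described by
a first-order formula in terms of definable sets is definable. A definable
subset of $\R$ is a finite union of points and intervals. As usual, a
function is called definable if its graph is.

\begin{prop}
If the restriction of $f:\R^n\to\R$ to a ball centred at $x$ is definable
and $L$-Lipschitz, then $f$ is $L$-directed subdifferentiable at $x$.
\end{prop}

\begin{proof}
Again we use induction from $n=0$. For fixed $v$, the quotient
$Q(t):=(f(x+tv)-f(x))/t$ is definable and bounded on some interval
$]0,t_0[$. If $\liminf_{t\downarrow0}Q(t)<r<\limsup_{t\downarrow0}Q(t)$, then
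the definable set $\{t\mid Q(t)>r\}$ and its complement in $]0,t_0[$ both
accumulate at $0$. This is impossible for a finite union of points and
intervals, so $f'(x;v)$ exists.

Passing to the limit in the Lipschitz inequality shows that $f'(x;\cdot)$ is
$L$-Lipschitz. It vanishes at $0$, so $|f'(x;l)|\le L$ on $\Sn$. It is also
definable, because the $\varepsilon$-$\delta$ description of the limit is a
first-order formula. Each $f_l$ is the composition of $f'(x;\cdot)$ with an
affine isometry. Hence $f_l$ is definable and $L$-Lipschitz, and the
induction hypothesis applies to it.
\end{proof}

\section{Conclusions}

For a convex function $g$, the lift $s\mapsto\Pi_l\transp s+g'(x;l)\,l$ maps
$\partial g_l(0)$ onto the face of $\partial g(x)$ in direction $l$. Checking
this takes only the inequality \eqref{eq:key} and an induction on the
dimension. The existence of subgradients and the max formula are obtained
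along the way, and the recursive formula for the directed subdifferential of
an arbitrary DC function follows by subtraction.

\end{document}
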